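# INVERTING A CONSERVATIVE CRITIC: WHAT A CQL CHECKPOINT IS WORTH IN PREFERENCE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pretrained actor-critic is often handed over without its reward or its training data, and must then be fine-tuned from preference labels. We ask how many labels the critic saves. We study conservative Q-learning (CQL) in finite MDPs with known dynamics and hyperparameters, trained to its fixed point on a behavior policy of full support. The actor alone says nothing about the reward. The critic is biased, but it yields exactly one equation on the reward per state, and this has three consequences. First, a reward that depends only on the state is recovered exactly, together with the behavior policy, from no labels. We characterize all reward classes that every checkpoint identifies. Second, in a finite-horizon MDP with $S$ states and a randomly perturbed behavior policy, a reward from any class of size $N$ is recovered with high probability from no labels, with average error $O(\log N/S)$. Third, for $d$-dimensional linear classes with well-conditioned equations, labels are needed only to save computation. An $\epsilon$-optimal policy can require $\Omega(d/\epsilon^2)$ labels given the actor alone, and requires none given the critic and unlimited time. In polynomial time, $\widetilde O(d)$ labels suffice for every $\epsilon$, and $\Omega(d)$ are necessary under the randomized Exponential Time Hypothesis. The recovery guarantees degrade linearly with small errors in the checkpoint.

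## 1 INTRODUCTION

Offline-to-online reinforcement learning trains an actor and a critic on logged data and then improves them by interaction. Zhou et al. (2025) showed that the second phase can succeed without the logged data. The recent ANCOR method (Anonymous, 2026) also removes the reward and learns a replacement from preference labels. Its *critic gauge* reads an implied reward off the frozen critic through the Bellman equation, and uses a regression on it to set the scale and offset of the learned reward.

The gauge extracts two numbers from the critic, and it treats the implied reward as a noisy copy of the true one. This raises a more basic question: *how much of the reward does a checkpoint contain, and how many labels does that save?* The answer is not obvious, because a conservative critic is deliberately inconsistent with the reward. Its bias depends on the withheld data and persists with infinitely many samples.

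**Undoing the bias: the level equation.** At the CQL fixed point, the bias at each action is determined by the ratio of the actor's probability to the behavior probability. Every guess of the reward therefore implies a guess of the behavior policy, and the guessed probabilities must sum to one. This gives one equation per state that involves no data. We show that these equations are everything the checkpoint knows, and that they often determine the reward.

**Spending labels on computation.** The equations are nonlinear, and solving them can be hard even when the solution is unique and stable. A coarse estimate from preferences removes the difficulty. After that, the critic supplies all further accuracy.

**Contributions and results.** We prove:

1. A characterization of the reward classes that a checkpoint always identifies (Theorem 3.3). It includes all state-only rewards, the form that ANCOR's reward model takes. It also leads to an exact gauge (Corollary 3.4).
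2. Recovery without labels for arbitrary reward classes, in finite-horizon MDPs with smoothed behavior policies (Theorem 3.5).
3. The following bounds for $d$-dimensional linear classes, given an exact checkpoint with constant condition number and margin (both defined in Section 3) and a fixed discount.

| Resources | Labels for an $\epsilon$-optimal policy | Theorem |
|---|---|---|
| Actor only | $\Omega(d/\epsilon^2)$ | 4.1 |
| Actor and critic, unlimited time | $0$ | 3.6(a) |
| Actor and critic, polynomial time | $O(d\log(SA))$ for every $\epsilon$ | 3.6(b) |
| Actor and critic, polynomial time | $\Omega(d)$ at $\epsilon=1/4$, under randomized ETH | 4.2 |

The results also bear on confidentiality. A vendor who ships an identifying checkpoint has disclosed both the reward and the behavior policy.

### 1.1 Related Work

Whether a pretrained critic is useful is under active debate. Dong et al. (2026) and Li et al. (2026) question the need for critic pretraining. Li & Zhang (2026) prove that an accurate reference Q-function need not improve worst-case sample complexity when rewards are observed. We find a large benefit when they are not. Learning a linear reward from Bradley-Terry labels alone has error of order $\sqrt{d/n}$ after $n$ labels (Zhu et al., 2023). On well-conditioned instances, the critic removes the dependence of $n$ on the target accuracy.

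Inverting the Bellman equation underlies IQ-Learn (Garg et al., 2021), and Letcher et al. (2026) use it to recover transitions from Q-values. Identifiability results in inverse RL (Fu et al., 2018; Cao et al., 2021) assume that the observed policy is soft-optimal for the reward. A CQL actor is not, and the discrepancy depends on an unknown behavior policy. The CQL fixed-point formula is due to Kumar et al. (2020). To our knowledge, it has not been used to recover the reward and the behavior policy jointly.

Several tools are borrowed. Haim et al. (2022) reconstruct supervised training data from stationarity conditions. The scalar equation (4) appears in regularized policy optimization (Grill et al., 2020). Our smoothing model is that of Beier & Vöcking (2004), and our analysis of it follows the small-ball method (Mendelson, 2015).

## 2 Problem Setting

Consider an MDP with $S$ states, $A\ge2$ actions, kernel $P$, discount $\gamma\in(0,1)$ and reward $r\in[0,1]^{S\times A}$. A row of $P$ may sum to less than one, in which case the missing mass ends the episode. We write $f_s=f(s,\cdot)$, and $\|\cdot\|$ is the maximum norm.

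**Offline pretraining.** The data come from a behavior policy $\mu$ of full support. With the target $y=r+\gamma PV$ held fixed, CQL with weight $\alpha>0$ minimizes, at each state,
$$\tfrac12\,\mathbb E_{\mu}(Q-y)^2+\alpha\,(\mathbb E_\pi Q-\mathbb E_\mu Q).$$
The actor and the value are those of soft actor-critic at temperature $\eta>0$:
$$V(s)=\eta\log\sum_a e^{Q(s,a)/\eta},\qquad \pi(a\mid s)=e^{(Q(s,a)-V(s))/\eta}.\tag{1}$$
Setting the gradient in $Q$ to zero gives
$$Q=r+\gamma PV+\alpha-\alpha\pi/\mu.\tag{2}$$
Equations (1) and (2) have a unique solution $(\pi,Q)$ (Lemma A.1), which we call the *checkpoint* of $(r,\mu)$. Its *implied reward* is
$$\bar r:=Q-\gamma PV=r+\alpha-\alpha\pi/\mu.\tag{3}$$

**Online fine-tuning.** The learner knows $P,\gamma,\alpha,\eta$ and a class containing $r$. It knows neither $r$ nor $\mu$. We count labels and do not charge for reward-free interaction. To obtain a label, the learner names two state-action pairs $z,z'$. The teacher prefers $z$ with probability $\mathrm{sigmoid}(r(z)-r(z'))$.

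The goal is a policy that is $\epsilon$-optimal from every state. Estimating the reward suffices, since an optimal policy for $\hat r$ is $2\|\hat r-r\|/(1-\gamma)$-optimal for $r$.

**Imperfect checkpoints.** The upper bounds allow the learner to hold only an approximation $(\tilde\pi,\tilde r)$ of $(\pi,\bar r)$. Its error at state $s$ is
$$\zeta_s=\|\tilde r_s-\bar r_s\|+\alpha\Big(\max_a\max\Big\{\tfrac{\tilde\pi(a|s)}{\pi(a|s)},\tfrac{\pi(a|s)}{\tilde\pi(a|s)}\Big\}-1\Big).$$
Let $\zeta$ be the maximum of $\zeta_s$ over states and $\bar\zeta$ its average. These errors may be adversarial. They can account for inexact training and for an estimated kernel.

## 3 Methodology

Proofs are in Appendix A.

### 3.1 INVERTING THE CRITIC

Fix a positive probability vector $\pi$ on the actions and a vector $u\in\mathbb R^A$. The *level* $\Lambda_\pi(u)$ is the unique $t<\alpha+\min_a u_a$ with
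$$\sum_a\frac{\alpha\pi_a}{\alpha+u_a-t}=1.\tag{4}$$
The left side increases from $0$ to $\infty$, so the level can be found by bisection. We call the positive vector $x=\alpha+u-\Lambda_\pi(u)$ the *slack* of $u$.

**Lemma 3.1 (Levels).**

(i) *$\Lambda_\pi(u)$ is analytic in $(\pi,u)$, and $\Lambda_\pi(u+c\mathbf 1)=\Lambda_\pi(u)+c$.*

(ii) *If $u,u'$ have slacks $x,x'$, then $\Lambda_\pi(u')-\Lambda_\pi(u)=\langle\nu,u'-u\rangle$, where $\nu$ is the probability vector with $\nu_a\propto\pi_a/(x_ax'_a)$.*

(iii) *If $\pi'/\pi$ and $\pi/\pi'$ are at most $1+\delta$ entrywise, then $|\Lambda_{\pi'}(u)-\Lambda_\pi(u)|\le\alpha\delta$.*

The *residual* of a candidate reward $r'$ at state $s$ is
$$\ell_s(r')=\Lambda_{\pi_s}(r'_s-\bar r_s).$$
Let $\tilde\ell_s$ be the same quantity computed from $(\tilde\pi,\tilde r)$. By Lemma 3.1, both are 1-Lipschitz in $r'_s$, and $|\tilde\ell_s-\ell_s|\le\zeta_s$.

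**Lemma 3.2 (One equation per state).** *A checkpoint $(\pi,Q)$ is also the checkpoint of $(r',\mu')$ if and only if $\ell_s(r')=0$ for every $s$ and $\mu'=\alpha\pi/(\alpha+r'-\bar r)$.*

In particular, recovering the reward also recovers the behavior policy.

**Theorem 3.3 (What a checkpoint determines).** *Fix any MDP.*

(a) *For every reward $r$ and every policy $\pi$ of full support, there is a behavior policy $\mu$ such that the checkpoint of $(r,\mu)$ has actor $\pi$.*

(b) *If $r$ depends only on the state, then $r(s)=-\ell_s(0)$. The estimate $-\tilde\ell_s(0)$ has error at most $\zeta_s$.*

(c) *Let $\mathcal R\subseteq[0,1]^{S\times A}$. Every checkpoint of every member of $\mathcal R$ determines that member within $\mathcal R$ if and only if the following holds. For all distinct $r,r'\in\mathcal R$, there is a state $s$ at which $r'_s-r_s$ is nonzero and does not take both signs.*

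Part (b) does not amplify errors, however large the bias in (3) is. Its proof uses only (3), so it also applies to tabular CQL on a finite dataset that contains every pair. There $\mu$ is the table of empirical action frequencies, and $\zeta_s=\gamma\|((\hat P-P)V)_s\|$ for the empirical kernel $\hat P$. Under deterministic dynamics, the checkpoint thus reveals the action frequencies of the withheld dataset exactly.

Cal-QL (Nakamoto et al., 2023) weakens the term $\alpha\pi/\mu$ on a set of masked actions. Part (b) then holds with $\zeta_s$ equal to the largest value of $\alpha\pi/\mu$ on that set.

**An exact gauge.** By (3), the implied reward at a state has mean $\mathbb E_\pi r-\alpha\chi^2(\pi\|\mu)$ under the actor. A regression on the actor's roll-outs inherits this bias.

For example, take two equally likely states at which every action ends the episode. The first has reward $0$ and uniform $\mu$, so $\bar r=0$ there. The second has reward $\theta>0$ and non-uniform $\mu$. Its actor does not depend on $\theta$. The actor also differs from $\mu$, since $\pi=\mu$ would make $Q$ constant and $\pi$ uniform. For $\theta<\alpha\chi^2(\pi\|\mu)$, the population slope of $\bar r$ on $r$ is therefore negative, and clipping it at zero erases the reward. Residuals avoid this failure.

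**Corollary 3.4 (Exact gauge).** *Suppose $r=c_1h+c_0$ for a known $h$, and two states satisfy $\min h_s-\max h_{s'}=\Delta>0$. Then $c_1$ is the unique root of $c\mapsto\ell_s(ch)-\ell_{s'}(ch)$, and $c_0=-\ell_s(c_1h)$. Using $\tilde\ell$ moves the root by at most $2\zeta/\Delta$.*

### 3.2 ARBITRARY REWARD CLASSES

Theorem 3.3(c) concerns the worst behavior policy. Typical behavior policies reveal much more.

Call an MDP *finite-horizon* if its states can be numbered so that every transition goes to a lower number. This covers episodic tasks with time included in the state. Call $\mu$ *$\sigma$-smoothed* if its rows $\mu_s$ are independent, each with density at most $1/\sigma$ relative to the uniform distribution on the simplex. The reward is fixed before $\mu$ is drawn.

For a linear space $\mathcal L$ containing $r$, call the checkpoint *$\kappa$-conditioned* if
$$\|\ell(r+f)\|\ge\|f\|/\kappa\qquad\text{for all } f\in\mathcal L \text{ with }\|f\|\le1.$$
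Write $\|f\|_{\rm avg}=\frac1S\sum_s\|f_s\|$.

**Theorem 3.5 (Recovery without labels).** *There is a constant $C$, depending only on $A,\alpha,\eta,\gamma,\sigma$, such that the following hold in every finite-horizon MDP with a $\sigma$-smoothed behavior policy.*

(a) *Let $r\in\mathcal R\subseteq[0,1]^{S\times A}$, and let $\mathcal N\subseteq\mathcal R$ be a $\delta$-cover of $\mathcal R$ in $\|\cdot\|_{\rm avg}$ of size $N$. Let $\hat r$ minimize $\sum_s|\tilde\ell_s|$ over $\mathcal N$. With probability at least $1-\beta$,*
$$\|\hat r-r\|_{\rm avg}\le C(\delta+\bar\zeta)+\frac{4\log(N/\beta)}{S}.$$

(b) *Let $\mathcal L\ni r$ have dimension $d$, and let $b\in(0,1]$. Suppose that every $f\in\mathcal L$ satisfies $\|f_s\|\ge b\|f\|$ on at least $(d+1)\log_2(C/b)+\log_2(1/\beta)$ states. With probability at least $1-\beta$, the checkpoint is $(C/b)$-conditioned.*

Part (a) has the form of a fast-rate learning bound in which each state supplies one observation. It assumes nothing about the class beyond its covering number.

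### 3.3 POLYNOMIAL TIME FROM FEW LABELS

Define the *margin* $g=\min\{1,\min_{s,a}\alpha\pi(a|s)/\mu(a|s)\}$. It is always at least a constant depending only on $A,\alpha,\eta,\gamma$ (Lemma A.1). The algorithm may be given any upper bound on $\kappa$ and any positive lower bound on $g$.

---

**Algorithm 1** LOCALIZE AND INVERT

**Require:** $(\tilde\pi,\tilde r)$, a basis of $\mathcal L$, parameters $\kappa,g$, accuracy $\epsilon$

1. Set $\rho=g/(400\kappa)$ and fix a pair $z_0=(s_0,a_0)$.
2. From labels, compute $h$ with $\|h-(r-r(z_0)\mathbf 1)\|\le\rho/4$ (Lemma A.4).
3. Set $r_0=h-\tilde\ell_{s_0}(h)\mathbf 1$.
4. For each $s$, let $\tilde x_s$ be the slack of $(r_0-\tilde r)_s$ under $\tilde\pi_s$. Let $J_s$ be the probability vector proportional to $\tilde\pi_s/\tilde x_s^2$, and write $(Jf)_s=\langle J_s,f_s\rangle$.
5. For $j=0,\dots,\lceil\log(1/\epsilon)\rceil$, solve the linear program
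$$r_{j+1}\in\arg\min_{r'\in\mathcal L}\|\tilde\ell(r_j)+J(r'-r_j)\|.$$
6. **Return** the last iterate.

---

**Theorem 3.6 (Label complexity).** *Let $r$ lie in a $d$-dimensional space $\mathcal L$, and let the checkpoint be $\kappa$-conditioned. The MDP and the behavior policy are arbitrary.*

(a) *Any minimizer of $\|\tilde\ell\|$ over $\mathcal L\cap[0,1]^{S\times A}$ is within $2\kappa\zeta$ of $r$. It uses no labels.*

(b) *Suppose $\zeta\le g/(1600\kappa^2)$. With probability at least $1-\beta$, Algorithm 1 uses $O(d\kappa^2g^{-2}\log(SA/\beta))$ labels and returns $\hat r$ with $\|\hat r-r\|\le4\kappa\zeta+\epsilon$. Its running time is polynomial in the input size, $\kappa/g$, $\log(1/\beta)$ and $\log(1/\epsilon)$.*

## 4 LOWER BOUNDS

Both bounds use two actions, $\alpha=1$, and checkpoints with constant $\kappa$ and $g$. They therefore apply to instances that Theorem 3.6 covers.

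**Theorem 4.1 (Without the critic).** *Let $3$ divide $d$, and let $\epsilon\le\gamma/4$. There is a family of instances with $d$ states, state-only rewards, $\kappa=1$ and $g\ge1/2$, with the following property. Any learner that receives only the actor, and finds an $\epsilon$-optimal policy with probability $2/3$ on every instance, uses $\Omega(\gamma^2d/\epsilon^2)$ labels in expectation on some instance.*

The randomized Exponential Time Hypothesis (ETH) states that, for some $\xi>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\xi n})$.

**Theorem 4.2 (With the critic, in limited time).** *Under randomized ETH there is a $\delta_0>0$ with the following property. No learner that receives the exact checkpoint, uses at most $\delta_0d$ labels and runs in time $2^{\delta_0d}\,\mathrm{poly}(d)$ finds a $\frac14$-optimal policy with probability $2/3$ on all instances with $S\le2d$, $\kappa=50$ and $g\ge3/4$. This holds for any teacher with at most three possible answers, whatever it is asked.*

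Theorem 4.2 thus also covers long segments, noiseless teachers and abstention.

## 5 Conclusion

The bias of a CQL critic can often be inverted. The checkpoint gives one equation per state, which determines every state-only reward. For well-conditioned linear classes, the equations replace all the labels that would be spent on accuracy. In the worst case, about one label per parameter is still needed to solve them efficiently.

Our results concern checkpoints near the tabular fixed point. We do not prove that neural training reaches this regime, and we report no experiments. The constant in Theorem 3.5 comes from compactness and may be large. The hard instances in Theorem 4.2 are not smoothed. Efficient inversion without labels on smoothed instances remains open, as does exact inversion of Cal-QL.

## A MISSING PROOFS

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Part (i) follows from the implicit function theorem and the form of (4).

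For (ii), subtracting the two instances of (4) gives $\sum_a\pi_a(x'_a-x_a)/(x_ax'_a)=0$. Now substitute $x'-x=u'-u-(\Lambda_\pi(u')-\Lambda_\pi(u))\mathbf 1$.

For (iii), let $w=\alpha\pi/x$. This is a probability vector with $\langle w,x\rangle=\alpha$. By Jensen's inequality,
$$\sum_a\frac{\alpha\pi'_a}{x_a+\alpha\delta}\le(1+\delta)\sum_aw_a\frac{x_a}{x_a+\alpha\delta}\le(1+\delta)\frac{\alpha}{\alpha+\alpha\delta}=1.$$
Hence $\Lambda_{\pi'}(u)\ge\Lambda_\pi(u)-\alpha\delta$. Exchanging $\pi$ and $\pi'$ finishes the proof. □

*Proof of Lemma 3.2.* Equation (2) holds for $(r',\mu')$ exactly when $\alpha+r'-\bar r=\alpha\pi/\mu'$. This has a solution $\mu'$ with positive rows summing to one exactly when $\alpha+r'-\bar r>0$ and $t=0$ solves (4) at every state. □

### A.2 Auxiliary Facts

Let $U=(1+\eta\log A)/(1-\gamma)$ and $g_0=\min\{1,\alpha e^{-(U+3)/\eta}\}$.

**Lemma A.1.** *At a single state, the equation $Q=y+\alpha-\alpha\pi/\mu$, with $\pi$ given by (1), has a unique solution. This solution is 1-Lipschitz in $y$, and the checkpoint exists and is unique. For $r\in[0,1]^{S\times A}$, the checkpoint has $0\le V,y\le U$. Moreover, if $\|f\|\le1$, then every entry of the slack of $(r+f-\bar r)_s$ is at least $g_0$.*

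*Proof.* The equation is the first-order condition of the strongly convex function $\frac12\mathbb E_\mu(Q-y)^2+\alpha(V-\mathbb E_\mu Q)$, where $V$ is given by (1). Take solutions $Q,Q'$ for $y,y'$, and an action $a$ maximizing $Q_a-Q'_a$. Then $\pi_a\ge\pi'_a$, so $Q_a-Q'_a\le y_a-y'_a$. By symmetry, $\|Q-Q'\|\le\|y-y'\|$. The induced map on $V$ is thus a $\gamma$-contraction.

At each state, $V\ge\mathbb E_\mu Q=\mathbb E_\mu y$. Also,
$$V\le\mathbb E_\pi Q+\eta\log A=\mathbb E_\pi y-\alpha\chi^2(\pi\|\mu)+\eta\log A.$$
These two inequalities give $0\le V,y\le U$.

Finally, the slack is $x'_a=\alpha+y_a+f_a-Q_a-\ell_s(r+f)$, and $|\ell_s(r+f)|\le1$. If $x'_a\le1$, then $Q_a\ge-3$. In that case (4) gives $x'_a\ge\alpha\pi_a\ge\alpha e^{-(U+3)/\eta}$. □

For $y,f\in\mathbb R^A$, let $\nu(y,f,\pi)$ be the vector of Lemma 3.1(ii) for $u=y-\eta\log\pi$ and $u'=u+f$. At a checkpoint, $r_s-\bar r_s=y_s-\eta\log\pi_s-V(s)\mathbf 1$. Slacks ignore constant shifts, so
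$$\ell_s(r+f)=\langle\nu(y_s,f_s,\pi_s),f_s\rangle.\tag{5}$$

**Lemma A.2.** *As $\pi$ tends to a vertex $e_a$ of the simplex, $\nu(y,f,\pi)\to e_a$, uniformly over $y\in[0,U]^A$ and $\|f\|\le1$.*

*Proof.* For $b\ne a$ we have $x_b>x_b-x_a=y_b-y_a+\eta\log(\pi_a/\pi_b)\to\infty$. Equation (4) then forces $x_a\to\alpha$. The same holds for $x'$. So $\pi_b/(x_bx'_b)\to0$, while $\pi_a/(x_ax'_a)\to\alpha^{-2}$. □

We also use the following fact.

**(F)** If the logarithms of two positive vectors differ by at most $\lambda$ entrywise, their normalizations differ by at most $2\lambda$ in $\ell_1$.

To see this, interpolate the logarithms linearly in direction $h$. Then $\dot\nu_a=\nu_a(h_a-\langle\nu,h\rangle)$, so $\|\dot\nu\|_1\le2\lambda$.

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

*Part (a).* By Lemma 3.1(ii), the map
$$V\mapsto\big(\Lambda_{\pi_s}((r+\gamma PV)_s-\eta\log\pi_s)\big)_s$$
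is a $\gamma$-contraction. Let $V$ be its fixed point and set $Q=V+\eta\log\pi$. Then (1) holds, and $\Lambda_{\pi_s}(r_s-\bar r_s)=0$ for every $s$. So $\mu=\alpha\pi/(\alpha+r-\bar r)$ is a policy of full support that satisfies (2). The fixed point depends continuously on $\pi$.

*Part (b).* By Lemma 3.1(i), $0=\ell_s(r)=\ell_s(0)+r(s)$. The error bound is $|\tilde\ell_s-\ell_s|\le\zeta_s$.

*Part (c).* Put $f=r'-r$. If some $f_s$ is nonzero and does not take both signs, then $\ell_s(r')\ne0$ by (5), because $\nu>0$. Lemma 3.2 then excludes $r'$.

Conversely, suppose that every nonzero $f_s$ takes both signs. Where $f_s=0$, choose $\pi_s$ arbitrarily; the residual there vanishes. At each other state, Lemma A.2 gives positive probability vectors $\pi_s^-,\pi_s^+$ such that
$$\langle\nu(y,f_s,\pi_s^-),f_s\rangle<0<\langle\nu(y,f_s,\pi_s^+),f_s\rangle\qquad\text{for all }y\in[0,U]^A.$$
Set $\pi_s=(1-t_s)\pi_s^-+t_s\pi_s^+$ with $t_s\in[0,1]$, and take the checkpoint of $r$ with this actor from part (a).

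The residual $\ell_s(r')$ is continuous in $t=(t_s)$. By Lemma A.1 and (5), it is negative on the face $t_s=0$ and positive on the face $t_s=1$. The Poincaré–Miranda theorem says that such functions on a cube have a common zero. At that zero, $r$ and $r'$ share a checkpoint by Lemma 3.2. □

*Proof of Corollary 3.4.* By Lemma 3.1(ii), every chord of the function has slope at least $\Delta$, for both $\ell$ and $\tilde\ell$. At $c=c_1$, both exact residuals equal $-c_0$. So the exact function vanishes there, and the perturbed one has absolute value at most $2\zeta$. □

### A.4 Proof of Theorem 3.5

Let $\pi(y,\mu)$ be the actor of the single-state solution in Lemma A.1.

**Lemma A.3 (Small-ball bound).** *There is a $c\in(0,1]$, depending only on $A,\alpha,\eta,\gamma,\sigma$, with the following property. If $\mu$ has density at most $1/\sigma$, then for all $y\in[0,U]^A$, $t\in[0,1]$ and $\|v\|\le1$,*
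$$\mathbb P\big(|\langle\nu(y,tv,\pi(y,\mu)),v\rangle|\ge c\|v\|\big)\ge\tfrac12.$$

*Proof.* Absorbing $\|v\|$ into $t$, assume $\|v\|=1$. Fix $(y,t,v)$. The function $\pi\mapsto\langle\nu(y,tv,\pi),v\rangle$ is analytic on the open simplex. By Lemma A.2 it tends to $\pm1$ at some vertex. Its zero set $Z$ is therefore null.

If $\pi=\pi(y,\mu)$, then $\mu=\alpha\pi/x$, where $x$ is the slack of $y-\eta\log\pi$. This expresses $\mu$ as a smooth function of $\pi$. Hence $\{\mu:\pi(y,\mu)\in Z\}$ lies in a smooth image of a null set, and is null.

Suppose no $c$ works. Then there are triples $(y_n,t_n,v_n)$ for which the inner product has absolute value below $1/n$ on a set of $\mu$ of uniform measure above $\sigma/2$. By compactness, pass to a convergent subsequence. For each $\mu$, the inner product is continuous in the triple, and its limit is nonzero for almost every $\mu$. By dominated convergence the measures tend to zero, a contradiction. □

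Reveal the rows $\mu_s$ in increasing order of $s$. Since the MDP is finite-horizon, $y_s$ is determined by the earlier rows, and $\pi_s=\pi(y_s,\mu_s)$. So Lemma A.3 applies at each state, conditionally on the past.

*Part (a).* Fix $r'\in\mathcal N$ and put $f=r'-r$. Let $I_s$ be the indicator of $|\ell_s(r')|\ge c\|f_s\|$. By (5) and Lemma A.3, and since $\|f_s\|\le1$,
$$\mathbb E\big[e^{-\|f_s\|I_s}\mid\text{past}\big]\le1-\tfrac12\big(1-e^{-\|f_s\|}\big)\le e^{-\|f_s\|/4}.$$
Multiply over states, apply Markov's inequality, and take a union bound. With probability at least $1-\beta$, every $r'\in\mathcal N$ satisfies
$$\frac1c\sum_s|\ell_s(r')|\ge\sum_s\|f_s\|I_s\ge\frac14\sum_s\|f_s\|-\log\frac N\beta.$$
Some member of $\mathcal N$ is within $\delta$ of $r$, so its average absolute residual is at most $\delta$. The minimizer therefore has $\frac1S\sum_s|\ell_s(\hat r)|\le\delta+2\bar\zeta$. This gives the claim for any $C\ge8/c$.

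*Part (b).* For $t\in[0,1]$ and $u\in\mathcal L$ with $\|u\|=1$, put
$$\Gamma_s(t,u)=\langle\nu(y_s,tu_s,\pi_s),u_s\rangle,\qquad\text{so that}\qquad\ell_s(r+tu)=t\,\Gamma_s(t,u).$$
Let $m$ be the number of states in the hypothesis. For fixed $(t,u)$, Lemma A.3 gives $\mathbb P(\max_s|\Gamma_s|<cb)\le2^{-m}$.

Let $\xi=cbg_0/18$, and take $\xi$-nets of $[0,1]$ and of the unit sphere of $\mathcal L$. They give at most $(3/\xi)^{d+1}$ pairs. If $C\ge54/(cg_0)$, then with probability at least $1-\beta$ every such pair has $\max_s|\Gamma_s|\ge cb$.

Moving $t$ and $u$ by at most $\xi$ each moves $tu$ by at most $2\xi$, and each slack by at most $4\xi$. Slacks are at least $g_0$. By (F), $\Gamma_s$ moves by at most $8\xi/g_0+\xi\le cb/2$. So $\max_s|\Gamma_s|\ge cb/2$ for all $(t,u)$, and $\kappa\le2/(cb)\le C/b$. □

### A.5 Proof of Theorem 3.6

*Part (a).* The minimizer satisfies $\|\ell(\hat r)\|\le\|\tilde\ell(\hat r)\|+\zeta\le\|\tilde\ell(r)\|+\zeta\le2\zeta$. Apply the definition of $\kappa$.

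Part (b) needs a preliminary estimate.

**Lemma A.4 (Localization).** *Step 2 of Algorithm 1 can be carried out in polynomial time with $O(d\rho^{-2}\log(SA/\beta))$ labels, with probability at least $1-\beta$.*

*Proof.* We use inverse binomial sampling (DeGroot, 1959). Compare $z$ with $z_0$ until $z$ wins, and let $G$ be the number of trials. The winning probability $p$ lies in $[1/4,3/4]$, and
$$\mathbb E\sum_{j<G}\frac1j=\sum_{j\ge1}\frac{(1-p)^j}{j}=-\log p.$$
Run a second sequence until $z_0$ wins, and subtract the first statistic from the second. The result $Y$ has mean $\log\frac p{1-p}=r(z)-r(z_0)$. It satisfies $\mathbb E|Y|^k\le k!\,K^k$ for an absolute constant $K$, since $|Y|$ is at most the number of trials.

Let $\phi_z\in\mathbb R^d$ list the values of the basis at $z$. Put $\psi_z=\phi_z-\phi_{z_0}$, and work in the span of these vectors. In polynomial time one can find a distribution on pairs whose second moment $\Sigma=\mathbb E\,\psi\psi^\top$ satisfies $\psi_z^\top\Sigma^{-1}\psi_z\le2d$ for all $z$ (Khachiyan, 1996). Draw $z_1,\dots,z_n$ from it, obtain $Y_1,\dots,Y_n$, and set
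$$h(z)=\frac1n\sum_i\psi_z^\top\Sigma^{-1}\psi_{z_i}\,Y_i.$$
This is unbiased for $r(z)-r(z_0)$. Each coefficient $\psi_z^\top\Sigma^{-1}\psi_{z_i}$ has absolute value at most $2d$ and second moment at most $2d$. Bernstein's inequality and a union bound give accuracy $\rho/4$ with probability $1-\beta/2$, for $n$ of order $d\rho^{-2}\log(SA/\beta)$. The number of labels is a sum of $2n$ geometric variables, so it is $O(n)$ with probability $1-\beta/2$. □

*Part (b).* Residuals are 1-Lipschitz, so $\kappa\ge1$. The assumption on $\zeta$ reads $\zeta\le\rho/(4\kappa)$. Since $|\ell_{s_0}(h)+r(z_0)|\le\rho/4$, we have $\|r_0-r\|\le\rho/2+\zeta\le\rho$.

Let $x=\alpha\pi/\mu\ge g$ be the slack of the true reward. Take any $r'$ with $\|r'-r\|\le\rho$, and let $x'$ be its slack. Then
$$\|x'-x\|\le2\rho,\qquad\|\tilde x-x\|\le2\rho+2\zeta\le4\rho.$$
Since $g\le\alpha$, we also have $|\log(\tilde\pi/\pi)|\le\zeta/\alpha\le\rho/g$.

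Now use $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. The logarithms of $\tilde\pi/\tilde x^2$ and $\pi/(xx')$ differ by at most $(1+16+4)\rho/g$. By (F), the normalized vectors differ by at most $42\rho/g\le1/(8\kappa)$ in $\ell_1$. Lemma 3.1(ii) then gives
$$\|\ell(r')-J(r'-r)\|\le\frac{\|r'-r\|}{8\kappa}\qquad\text{whenever }\|r'-r\|\le\rho.\tag{6}$$
Combining (6) with the conditioning and rescaling gives $\|Jf\|\ge\frac7{8\kappa}\|f\|$ for all $f\in\mathcal L$.

Suppose $e_j:=\|r_j-r\|\le\rho$. By (6), the objective in step 5 is at most $\zeta+e_j/(8\kappa)$ at $r'=r$. It is no larger at $r_{j+1}$. So $\|J(r_{j+1}-r)\|\le2\zeta+e_j/(4\kappa)$, and
$$e_{j+1}\le\tfrac{16}7\kappa\zeta+\tfrac27e_j\le\rho.$$
By induction, $e_j\le\frac{16}5\kappa\zeta+(2/7)^j$. The algorithm solves $O(\log(1/\epsilon))$ linear programs and computes levels by bisection, so its running time is polynomial. □

### A.6 Proof of Theorem 4.1

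Take $d/3$ disjoint components. Component $i$ has a decision state of reward $0$, whose two actions lead to two final states. These have rewards $\frac12\pm\omega_i\Delta$, where $\omega_i\in\{\pm1\}$ and $\Delta=2\epsilon/\gamma$.

By Theorem 3.3(a), each $\omega$ has a behavior policy that makes the actor uniform. The actor is then the same on all instances, and $g\ge1/2$. For the class of state-only rewards, $\ell_s(r+f)=f(s)$, so $\kappa=1$.

An $\epsilon$-optimal policy takes the better action with probability at least $3/4$ in every component, so it identifies $\omega$. Fix $\omega$, and let $n_i$ be the expected number of labels that involve component $i$. Flipping $\omega_i$ changes the logit of such a label by at most $4\Delta$, and leaves the other labels unchanged. Each affected label thus contributes at most $2\Delta^2$ to the KL divergence.

The chain rule and data processing give $2\Delta^2n_i\ge\mathrm{kl}(2/3,1/3)$. A label involves at most two components. Summing over $i$ gives $\Omega(d/\Delta^2)$ labels. □

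### A.7 Proof of Theorem 4.2

**Encoding a circuit.** Take a NAND circuit with exactly one satisfying input. Introduce a parameter $\theta_0$ and one parameter $\theta_i$ per wire, for $d$ parameters in total. Form the following linear functions $L$:

- $\theta_i$, for each wire $i$;
- $\theta_i+\theta_j+2\theta_k-2\theta_0$, for each gate $k=\mathrm{NAND}(i,j)$;
- $2\theta_0-\theta_{\rm out}$, for the output wire.

With $\theta_0=1$, all these functions lie in $\{0,1\}$ exactly when $\theta$ is the satisfying computation $\theta^*$. The absolute values of the coefficients of each function sum to at most $6$.

Create one state per function $L$, with rewards $(\theta_0/2+w,\ \theta_0/2-w)$, where $w=\frac38(2L-\theta_0)$. Add one anchor state with rewards $(\theta_0,\theta_0)$. Every action ends the episode. This defines a $d$-dimensional class on at most $2d$ states. The true reward is the one given by $\theta^*$.

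**The checkpoint.** At a non-anchor state, the true rewards are $7/8$ and $1/8$ in some order. Let $\mu$ give these actions probabilities $1/3$ and $2/3$, respectively. Then $Q=(3/8,3/8)$ and uniform $\pi$ solve (1) and (2). At the anchor, uniform $\mu$ gives $Q=(1,1)$. So $g=3/4$, and the checkpoint can be written down without knowing $\theta^*$.

**Conditioning.** Solving (4) shows that the residual is $\theta_0-1$ at the anchor. At the other states it is
$$\theta_0/2-3/8-\varphi(w),\qquad\varphi(w)=\tfrac12\big(\sqrt{1+4w^2}-1\big).$$
Let $\tau$ be the largest absolute residual of a candidate $r'$ with $\|r'-r\|\le1$. If $\tau\ge1/50$, then $\|r'-r\|\le50\tau$ trivially.

Otherwise, $|\theta_0-1|\le\tau$ and $|\varphi(w)-1/8|\le3\tau/2$ at every non-anchor state. The function $\varphi$ is even and convex, with $\varphi(0)=0$ and $\varphi(3/8)=1/8$. Hence $\big||w|-3/8\big|\le9\tau/2$, and every $L(\theta)$ is within $7\tau$ of $\{0,1\}$.

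Round $\theta$ to the nearest integer vector $\theta^\circ$. Each integer $L(\theta^\circ)$ is within $42\tau+7\tau<1$ of $\{0,1\}$, so $\theta^\circ=\theta^*$. It follows that $\|r'-r\|\le\tau/2+\frac38(84\tau+\tau)\le50\tau$. The instance is therefore $50$-conditioned.

**The reduction.** A $\frac14$-optimal policy takes the better action with probability at least $2/3$ at every wire state, so it reveals $\theta^*$. Suppose a learner as in the theorem exists for some $\delta_0$. Draw its random bits once, run it on all $3^{\delta_0d}$ sequences of answers, and test each resulting assignment. This finds the satisfying input with probability at least $2/3$, in time $6^{\delta_0d}\,\mathrm{poly}(d)$.

We use two known results.

- For each $\xi>0$, a 3-CNF on $n$ variables can be rewritten in time $2^{\xi n}\mathrm{poly}(n)$ as a disjunction of at most $2^{\xi n}$ 3-CNFs on the same variables, each with $O_\xi(n)$ clauses (Impagliazzo et al., 2001).
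- Suppose that, for every $\xi>0$, 3-SAT restricted to formulas with at most one solution has a randomized algorithm running in time $O(2^{\xi n})$. Then so does 3-SAT (Calabro et al., 2008).

Apply the first result to a formula with at most one solution. Each piece also has at most one solution, and has a NAND circuit with $d=O_\xi(n)$. Run the procedure above on each piece, stopping it at its time bound. If learners existed for every $\delta_0>0$, we could choose $\delta_0$ after $\xi$ and solve the formula in time $2^{2\xi n}\mathrm{poly}(n)$. Since $\xi$ is arbitrary, the second result would contradict randomized ETH. □
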